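# Stable initialization without the independence lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initial weights of a deep network should neither amplify nor attenuate its gradients. Kuang, Chickering, and Lin proved that sine networks with uniformly random phases meet this requirement exactly: at every width and depth, the Jacobian $J$ between two hidden layers satisfies $\mathbb E J^\top J=\mathbb E JJ^\top=I$. Their proof shows that all factors of $J$ are jointly independent and then runs one induction for each identity. We give a shorter proof that does not need this independence. One recursion for the rows of $J$ yields the first identity by summation and the second by taking a trace. The same argument covers phase distributions, such as $\pm\pi/4$, for which the factors are dependent.

## 1 Introduction

A gradient is multiplied by one matrix for each layer it crosses, so a small error in the scale of the weights compounds with depth. A **stable initialization** is a distribution of parameters that prevents this on average.

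We study the **hidden layers** of a sine network of width $N$ and depth $L$. Starting from a fixed input $x_0\in\mathbb R^N$, they compute

$$
z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sin z_\ell,\qquad \ell=1,\dots,L, \tag{1}
$$

where $W_\ell\in\mathbb R^{N\times N}$, $b_\ell\in\mathbb R^N$, and trigonometric functions act entrywise. For $s<t$, the **Jacobian** from layer $s$ to layer $t$ is

$$
J=\frac{\partial x_t}{\partial x_s}=\operatorname{diag}(\cos z_t)\,W_t\cdots\operatorname{diag}(\cos z_{s+1})\,W_{s+1}. \tag{2}
$$

The obstacle to computing its moments is that each slope vector $\cos z_\ell$ is a function of all the parameters up to layer $\ell$.

Kuang, Chickering, and Lin (2026), henceforth KCL26, draw the biases uniformly over a period. Their main theorem is that $\mathbb E J^\top J=\mathbb E JJ^\top=I$. Their proof, the only one we know of, has four steps:

1. Show, by an induction with test functions, that the $2L$ objects $W_\ell$ and $\cos z_\ell$ are jointly independent. We call this the *independence lemma* (their Lemma 1).
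2. Compute the first two moments of the cosine of a uniform phase.
3. Prove $\mathbb E JJ^\top=I$ by upward induction on $t$.
4. Prove $\mathbb E J^\top J=I$ by downward induction on $s$.

We remove Step 1 and replace Steps 3 and 4 by a single computation.

### 1.1 Summary of our method

We keep the initialization unchanged.

**Definition 1** (KCL26). In the *uniform-phase* initialization, all entries of $W_1,b_1,\dots,W_L,b_L$ are drawn independently. Each weight has law $\mathcal N(0,2/N)$, and each bias is uniform on $[0,2\pi]$.

We integrate the parameters in the reverse of the order in which the network uses them: the last biases, then the last weights, then the earlier layers. Each step is an application of Fubini's theorem to the parameters themselves, so the joint law of the slopes never arises.

This order suits $J^\top J$, which has the last layer in the middle of the product. In $JJ^\top$ the last layer is on the outside, which seems to call for a separate argument. The following observation avoids one.

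> Let $r_1,\dots,r_N$ be the rows of $J$, written as column vectors. Then $J^\top J=\sum_i r_ir_i^\top$ and $(JJ^\top)_{ij}=\operatorname{tr}(r_ir_j^\top)$.

It is therefore enough to compute $\mathbb E\,r_ir_j^\top$.

### 1.2 Contributions

We prove the main theorem of KCL26 for every width, depth, input, and pair of layers, with one recursion and no auxiliary lemma (Section 2).

We then confirm that the independence lemma is not used implicitly. The argument works for every distribution of i.i.d. biases for which the theorem is true, including some for which the lemma is false (Section 3). That section is not needed for the main proof. Appendix A compares the two proofs.

### 1.3 Related work

**Uniform phases.** The initialization, the theorem, and the use of the last bias to average out the last slope are due to KCL26. In a single layer, averaging a product of sinusoids over a uniform phase is the computation behind the random Fourier features of Rahimi and Recht (2007).

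**Exact moments at finite width.** Conditioning on the preceding layers is a standard technique. Hanin and Rolnick (2018) use it to show that the normalized squared activation lengths of a critically initialized, bias-free ReLU network form a martingale. Our recursion is a matrix analogue for Jacobians. For ReLU Jacobians, Hanin (2018) computes moments by summing over paths. Hanin and Nica (2020) identify the Jacobian in law with a product of independent matrices, which parallels the independence lemma.

**Forward and backward propagation.** Caesar (2026) relates the two directions through the fact that $J$ and $J^\top$ have the same singular values. This equates the traces of the two Gram matrices, whereas the theorem below concerns all of their entries.

## 2 Theory of the hidden layers

Expectations are over the parameters, and $\delta_{ij}$ is the Kronecker delta. By (2), every Jacobian entry is bounded by a polynomial in the absolute values of the Gaussian weights. Hence all expectations below are finite, and Fubini's theorem applies.

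**Theorem 1** (KCL26, Theorem 1). *Give the network (1) the uniform-phase initialization. For every $x_0\in\mathbb R^N$ and all integers $0\le s\le t\le L$, the Jacobian $J=\partial x_t/\partial x_s$ satisfies*

$$
\mathbb E\,J^\top J=I\qquad\text{and}\qquad\mathbb E\,JJ^\top=I.
$$

*Proof.* Fix $s$ and write $J_t=\partial x_t/\partial x_s$. Since $J_s=I$, we may assume $t>s$. Let $w_i^\top$ be row $i$ of $W_t$. By the chain rule, row $i$ of $J_t$ is $r_i^\top$, where

$$
r_i=J_{t-1}^\top g_i,\qquad g_i=\cos(w_i^\top x_{t-1}+b_{t,i})\,w_i.
$$

Let $\mathbb E_t$ integrate over $(W_t,b_t)$ alone, which leaves $x_{t-1}$ and $J_{t-1}$ fixed. Over any full period, $\cos$ has mean $0$ and $\cos^2$ has mean $\frac12$. Integrating the independent biases first and the weights second therefore gives

$$
\mathbb E_t\,g_ig_j^\top=\frac{\delta_{ij}}{2}\,\mathbb E\,w_iw_i^\top=\frac{\delta_{ij}}{N}\,I. \tag{3}
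$$

Multiply by $J_{t-1}^\top$ on the left and $J_{t-1}$ on the right, and average over the earlier layers:

$$
\mathbb E\,r_ir_j^\top=\frac{\delta_{ij}}{N}\,\mathbb E\,J_{t-1}^\top J_{t-1}. \tag{4}
$$

Summing (4) over $i=j$ gives $\mathbb E J_t^\top J_t=\mathbb E J_{t-1}^\top J_{t-1}$. This holds for every $t>s$, so all of these matrices equal $J_s^\top J_s=I$.

The right side of (4) is thus $\delta_{ij}I/N$. Taking traces gives $\mathbb E\,r_i^\top r_j=\delta_{ij}$, that is, $\mathbb E J_tJ_t^\top=I$. $\square$

For $t>s$, the proof also determines every second moment of the entries of the Jacobian: (4) reads $\mathbb E\,J_{ik}J_{jm}=\delta_{ij}\delta_{km}/N$.

## 3 Moment conditions for other phase distributions

The law of the biases enters the proof only through (3). That identity requires just two trigonometric moments to vanish.

**Proposition 2.** *Let $N\ge2$ and $L\ge1$. In Definition 1, replace the uniform law by the law of an arbitrary real random variable $b$. Then the conclusion of Theorem 1 holds if and only if*

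$$
\mathbb E\sin b=0\qquad\text{and}\qquad\mathbb E\cos 2b=0. \tag{5}
$$

*Proof.* Fix $x\in\mathbb R^N$, let $w\sim\mathcal N(0,2I/N)$ be independent of $b$, and put $g=\cos(w^\top x+b)\,w$. Expand using $\cos^2\theta=\frac12(1+\cos2\theta)$ and the addition formula. The terms that are odd in $w$ have mean zero, which leaves

$$
\begin{aligned}
\mathbb E\,g&=-(\mathbb E\sin b)\;\mathbb E\big[\sin(w^\top x)\,w\big],\\
\mathbb E\,gg^\top&=\tfrac1N I+\tfrac12(\mathbb E\cos2b)\;\mathbb E\big[\cos(2w^\top x)\,ww^\top\big].
\end{aligned}
$$

Suppose (5) holds. Then $\mathbb E g=0$ and $\mathbb E gg^\top=I/N$ for every $x$. Under $\mathbb E_t$, the vectors $g_i$ are independent copies of $g$ with $x=x_{t-1}$. This gives (3), and the rest of the proof of Theorem 1 is unchanged.

Conversely, suppose the conclusion holds for $s=0$ and $t=1$. The rows of $J$ are then independent copies of $g^\top$ with $x=x_0$. At $x=0$ we get $\mathbb E J^\top J=(1+\mathbb E\cos2b)\,I$, so $\mathbb E\cos2b=0$. At any $x$, the $(1,2)$ entry of $\mathbb E JJ^\top$ is $\|\mathbb E g\|^2$, so $\mathbb E g=0$. For $x\ne0$,

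$$
\mathbb E\big[\sin(w^\top x)\,w\big]=-\nabla_x\,\mathbb E\cos(w^\top x)=-\nabla_x\,e^{-\|x\|^2/N}\ne0,
$$

and hence $\mathbb E\sin b=0$. $\square$

For example, (5) holds when $b=\pm\pi/4$ with equal probability. The independence lemma fails for this law at every $x_0\neq0$. Indeed, the first entry of $\cos z_1$ has an atomless distribution, but given $W_1$ it takes at most two values. So $\cos z_1$ and $W_1$ are dependent, and yet the recursion (4) still proves both identities.

## 4 Conclusion

The stability of uniform-phase sine networks follows from a property of one neuron: at every input, its gradient has mean zero and covariance $I/N$. The chain rule turns this into the recursion (4), whose sum and trace are the two halves of the theorem.

The independence lemma remains useful for other purposes. It describes the entire law of the Jacobian, which our argument does not, and so gives access to higher moments and spectra. Second-moment stability does not require it.

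## A Comparison to the original proof

**Prior work** (KCL26, Section 2). Write $D_t=\operatorname{diag}(\cos z_t)$. The upward induction evaluates

$$
\mathbb E\,J_tJ_t^\top=\mathbb E\,D_tW_t\,(J_{t-1}J_{t-1}^\top)\,W_t^\top D_t
$$

from the middle outward. It averages $J_{t-1}$, and then $W_t$, while holding $D_t$ fixed. Because $D_t$ is a function of the parameters being averaged, this step relies on the independence lemma. The downward induction also invokes the lemma, although it already integrates the last layer first, as we do.

**Our proof.** We never hold a later quantity fixed while averaging an earlier one, so the lemma is unnecessary. We also leave the row indices $i$ and $j$ free in (4), so a trace takes the place of the upward induction. What we retain from the original proof is the chain rule, the covariance of the weights, and the means of $\cos$ and $\cos^2$.

| | KCL26 | Section 2 |
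|---|---|---|
| Joint independence of weights and slopes | proved and used | not needed |
| Auxiliary lemmas | 2 | 0 |
| Inductions over layers | 3 | 1 |
| Chain-rule recursions | forward and backward | forward only |
| Matrix moment computations | one per identity | one for both |
| Property of a shifted phase used | its whole law modulo $2\pi$ | means of $\cos$ and $\cos^2$ |
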